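# The Worst Sequences for Blackwell's Categorical Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order in which given categorical data are hardest for Lerche's generalized Blackwell algorithm. For every sample size and all frequencies, the number of mistakes is stochastically largest when the data arrive in rounds, and its distribution is then an explicit product. It follows that the worst expected regret is Ramanujan's function of the loss of the best constant guess, whatever the number of categories. The proof rests on an exact identity for regret matching, which also gives sharp constants for prediction with expert advice.

## 1 Introduction and Background

A fixed sequence $x_1,x_2,\dots$ in $D=\{0,\dots,d-1\}$, $d\ge2$, is revealed term by term, and a random guess $Y_t$ is made before $x_t$ is seen. Let $M_n$ be the number of wrong guesses among the first $n$. Let $L_n$ be the number of mistakes of the best constant guess in hindsight. The difference $R_n=M_n-L_n$ is the *regret*.

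For two categories, Blackwell's approachability theorem [1] gives a predictor with $R_n/n\to0$ almost surely on every sequence. Lerche and Sarkar [11] treated three categories, and Lerche [10] treated all $d$ by a geometric construction in a prism. These predictors use feedback: the next guess depends on the data and also on how often the earlier guesses were right.

We ask on which sequences Lerche's predictor does worst, and how its regret is distributed there. Both questions have exact answers for every $n$. Fix the frequencies of the categories. A worst order presents each category once, then once more each category not yet used up, and so on. The law of $R_n$ for such an order is a product, and it stochastically dominates the law for every other order. In particular, with $L=L_n$,

$$
ER_n\ \le\ \Lambda(L):=1+\frac{L}{L+1}+\frac{L^2}{(L+1)(L+2)}+\cdots. \tag{1.1}
$$

This bound cannot be improved for any $L$ or any $d$. The series is Ramanujan's $R$-function. By [9, Section 1.2.11.3],

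$$
\Lambda(L)=\sqrt{\pi L/2}+\tfrac13+O(L^{-1/2}). \tag{1.2}
$$

For a fixed length $n$, the worst expected regret is asymptotic to $\sqrt{\pi(1-1/d)n/2}$. An opponent who sees the past guesses can raise it by exactly the factor $2/\sqrt\pi$ in the limit.

Lerche's rule turns out to be a case of the regret matching procedure of Hart and Mas-Colell [8]. The best general estimate we know for that procedure is $ER_n\le\sqrt{(d-1)n}$; see [7], [5], and the survey [13]. For categorical data, (1.1) removes the growth in $d$. We also treat $d$ experts with arbitrary 0-1 losses. There $\sqrt{(d-1)n}$ is asymptotically exact against an observing opponent. On fixed sequences it can be replaced by $\sqrt{\pi dn/8}$, which is asymptotically exact for even $d$. These results describe one algorithm and do not say that it is minimax. For $d=2$ and known $n$, Cover [3] attains asymptotically $\sqrt{n/(2\pi)}$.

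Two earlier lines of work are close to ours. Feder, Merhav and Gutman [6] and Lomnitz and Feder [12] found worst orders of the same form in the analysis of predictors that use only the frequencies. They exchange adjacent outcomes and compare expected losses. With feedback, such an exchange affects all later guesses, and we use a different argument. Secondly, for $d=2$ and during a run of equal outcomes, the two regrets, while positive, move like the simple harmonic urn of Crane, Georgiou, Volkov, Wade and Waters [4]. The weight $S_n$ defined below corresponds to the invariant measure noted there.

Section 2 expresses the algorithm through mistake counts. Section 3 states and proves the results for categorical data, and Section 4 treats experts.

We write $a^+=\max(a,0)$ and $E[Z;A]=E[Z\mathbf 1_A]$. Components carry upper indices. The unit vectors of $\mathbb R^d$ are $e_0,\dots,e_{d-1}$, and their sum is $\mathbf 1_d$. Empty products equal one. Throughout, $\theta=1-1/d$, and $d$ is fixed in asymptotic statements.

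## 2 The Prediction Procedure in Terms of Mistakes

### 2.1 Coordinates in the Prism

Let $L_n^{(l)}$ be the number of $t\le n$ with $x_t\ne l$, and put $R_n^{(l)}=M_n-L_n^{(l)}$. Thus $L_n=\min_lL_n^{(l)}$ and $R_n=\max_lR_n^{(l)}$.

The state in [10] is $v_n=\overline x_n+\overline\gamma_n\mathbf 1_d$, where $\overline x_n$ is the vector of relative frequencies and $\overline\gamma_n=1-M_n/n$. Put $c=\frac2d\mathbf 1_d$ and $u_l=e_l-c$. The $u_l$ are orthonormal, and

$$
\langle v_n-c,u_l\rangle=\overline x_n^{(l)}-\overline\gamma_n=R_n^{(l)}/n .
$$

The hyperplanes that cut the prism in [10] are the coordinate hyperplanes of this frame. The point $v_n$ lies on or below the $l$-th of them exactly when $l$ belongs to $I=\{l:R_n^{(l)}\ge0\}$.

If $R_n>0$, the distribution $p$ of the next guess is defined as the common point of two affine spaces. The first is generated by $c$, $v_n$ and the $e_l$ with $l\notin I$. The second is generated by the $e_l$ with $l\in I$. A point of the second space has the form $c+\sum_{l\in I}p^{(l)}u_l$ with $\sum_{l\in I}p^{(l)}=1$. It lies in the first exactly when $(p^{(l)})_{l\in I}$ is a multiple of $(R_n^{(l)})_{l\in I}$. Hence $p^{(l)}$ is proportional to $(R_n^{(l)})^+$.

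### 2.2 The Rule for Set-Valued Outcomes

It is convenient to allow several correct answers at once. The outcome at time $t$ is then a set $B_t\subset D$, and

$$
M_n=\#\{t\le n:Y_t\notin B_t\},\qquad L_n^{(l)}=\#\{t\le n:l\notin B_t\}.
$$

The regrets are defined as before. Categorical data are the case $B_t=\{x_t\}$. For integers $m$ put

$$
S_n(m)=\sum_{l\in D}\big(m-L_n^{(l)}\big)^+ .
$$

This function does not depend on the guesses or on the order of the first $n$ outcomes.

**Definition 2.1.** The generalized Blackwell algorithm starts with $Y_1=0$. For $n\ge1$ it draws $Y_{n+1}$, given the past, as follows.

**Case 1:** If $R_n>0$, then $Y_{n+1}=l$ with probability $(R_n^{(l)})^+/S_n(M_n)$.

**Case 2:** If $R_n=0$, then $Y_{n+1}$ is uniform on $\{l:R_n^{(l)}=0\}$.

**Remarks 2.2.**

1) A mistake at time $t$ raises $R^{(l)}$ by one for each $l\in B_t$. A correct guess lowers $R^{(l)}$ by one for each $l\notin B_t$. No other component changes.

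2) In particular, the component of the guessed category never changes in that step. So $R_n\ge0$ for all $n$, and the two cases are exhaustive. Also, once $R_n\ge1$, this remains true forever.

## 3 The Distribution Result

### 3.1 Main Result

Let $\rho_t=\#\{k\le t:x_k=x_t\}$. We say that $x_1,\dots,x_n$ is *arranged in rounds* if $\rho_1\le\dots\le\rho_n$. An example is

$$
1,2,0\ \mid\ 0,1,2\ \mid\ 2,1\ \mid\ 1\ \mid\ 1 .
$$

Every sample can be reordered in this way. Unless it consists only of zeros, one can also arrange that $x_1\neq0$, so that the first guess is wrong.

**Theorem 3.1.** *Let $x_1,\dots,x_n\in D$ and $L=L_n$. For all integers $r\ge1$,*

$$
P(R_n\ge r)\ \le\ \prod_{m=L+1}^{L+r-1}\Big(1-\frac{S_n(m)}{m}\Big). \tag{3.1}
$$

*Equality holds for all $r$ if and only if the sequence is arranged in rounds and $x_1\ne0$.*

For example, with two zeros and two ones the bound is $P(R_4\ge2)\le\frac13$. The orders $1010$ and $1001$ attain it, while for $1100$ the probability is zero.

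We next maximize over the frequencies, first for given $L$ and then for given $n$. Put

$$
V_L(r)=\prod_{j=1}^{r-1}\frac{L}{L+j},\qquad\text{so that}\qquad\Lambda(L)=\sum_{r\ge1}V_L(r).
$$

**Corollary 3.2.** *Let $d\ge2$, $L\ge0$ and $r\ge1$. Over all finite sequences in $D$ with $L_n=L$,*

$$
\max P(R_n\ge r)=V_L(r),\qquad \sup ER_n=\Lambda(L).
$$

**Theorem 3.3.** *As $n\to\infty$,*

$$
\max_{x\in D^n}ER_n=\sqrt{\frac{\pi\theta n}{2}}-(\theta+o(1))\sqrt{\frac{\pi\log n}{8}} .
$$

*For each $z>0$, $\ \max_{x\in D^n}P(R_n\ge z\sqrt n)\to e^{-z^2/(2\theta)}$.*

An *observing opponent* may choose the $t$-th outcome as a function of $Y_1,\dots,Y_{t-1}$. Against a predictor without feedback this does not increase the worst expected regret [2, Section 4.1]. Here it does.

**Theorem 3.4.** *Against every observing opponent with outcomes in $D$, we have $ER_n\le\sqrt{2\theta n}+1$. There is such an opponent with $ER_n\sim\sqrt{2\theta n}$.*

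### 3.2 An Identity for Regret Matching

Consider a fixed sequence of sets $B_t$. Define

$$
K_n=\sum_{t=1}^n\mathbf 1_{\{Y_t\notin B_t\}}\,\#\{l\in B_t:R_{t-1}^{(l)}\ge0\}.
$$

This is the total number of upward steps made by the positive parts of the regrets.

**Theorem 3.5.** *For every fixed sequence $B_1,\dots,B_n$ and every integer $m$,*

$$
E[K_n;M_n=m]=S_n(m)\,P(M_n\ge m). \tag{3.2}
$$

**Proof:** We use induction on $n$. For $n=0$ both sides vanish, since $K_0=M_0=0$ and $S_0(m)=0$ for $m\le0$.

Assume (3.2) at time $n$ for all $m$. Let $B=B_{n+1}$, and split $S_n$ into the weights of the right and the wrong answers:

$$
b(m)=\sum_{l\in B}(m-L_n^{(l)})^+,\qquad w(m)=\sum_{l\notin B}(m-L_n^{(l)})^+. \tag{3.3}
$$

Then $S_n(m)=b(m)+w(m)$ and $S_{n+1}(m)=b(m)+w(m-1)$.

The event $\{M_{n+1}=m\}$ is the disjoint union of

$$
A=\{M_n=m,\ Y_{n+1}\in B\}\quad\text{and}\quad A'=\{M_n=m-1,\ Y_{n+1}\notin B\}.
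$$

Write $F=P(M_n\ge m)$ and $\varphi=P(A')$. Then $P(M_{n+1}\ge m)=F+\varphi$.

If $S_n(m)>0$, the conditional probability of a correct guess, given the whole past, is $b(m)/S_n(m)$ on $\{M_n=m\}$. The induction hypothesis therefore gives

$$
E[K_n;A]=b(m)F. \tag{3.4}
$$

If $S_n(m)=0$, it gives $K_n=0$ almost surely on $\{M_n=m\}$, so both sides of (3.4) are zero.

The same argument gives $E[K_n;A']=w(m-1)P(M_n\ge m-1)$. Moreover $w(m-1)P(M_n=m-1)=S_n(m-1)\varphi$, and this also holds when $S_n(m-1)=0$. Hence

$$
E[K_n;A']=w(m-1)F+\big(b(m-1)+w(m-1)\big)\varphi . \tag{3.5}
$$

Finally, $K_{n+1}=K_n$ on $A$, while on $A'$

$$
K_{n+1}-K_n=\#\{l\in B:L_n^{(l)}\le m-1\}=b(m)-b(m-1).
$$

Adding $(b(m)-b(m-1))\varphi$ to (3.4) and (3.5), we obtain

$$
E[K_{n+1};M_{n+1}=m]=\big(b(m)+w(m-1)\big)(F+\varphi).
$$

This is (3.2) at time $n+1$. $\square$

The proof uses neither the value of $Y_1$ nor the rule in Case 2.

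### 3.3 Proof of the Main Result

Now let $B_t=\{x_t\}$. Then $K_n$ counts the mistakes at which $R_{t-1}^{(x_t)}\ge0$, so $K_n\le M_n$. Theorem 3.5 yields

$$
m\,P(M_n=m)\ge S_n(m)\,P(M_n\ge m), \tag{3.6}
$$

with equality for all $m$ if and only if $K_n=M_n$ almost surely. For $m\ge1$ we can rewrite (3.6) as

$$
P(M_n\ge m+1)\le\Big(1-\frac{S_n(m)}m\Big)P(M_n\ge m).
$$

If $N^{(l)}=n-L_n^{(l)}$ are the frequencies, then $S_n(m)=\sum_l(N^{(l)}-(n-m))^+$. So the factors on the right are nonnegative for $m\le n$, and the factor for $m=n$ is zero. Iterating from $m=L+1$ proves (3.1). For $L+r>n$, both sides of (3.1) vanish.

Equality in (3.1) for all $r$ means that $P(R_n\ge1)=1$ and that (3.6) is an equality for all $m>L$. If $R_n\ge1$ almost surely, both sides of (3.6) vanish for $m\le L$. So equality for all $r$ is equivalent to

$$
R_n\ge1\ \text{ and }\ K_n=M_n\quad\text{almost surely}. \tag{3.7}
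$$

It remains to prove two facts.

**Fact 1.** If $x_1\ne0$ and the sequence is arranged in rounds, then (3.7) holds.

**Fact 2.** If (3.7) holds, then $x_1\ne0$ and the sequence is arranged in rounds.

Just before time $t\ge2$, the category $x_t$ has frequency $\rho_t-1$, and the largest frequency is $\max_{k<t}\rho_k$. Therefore

$$
R_{t-1}^{(x_t)}=R_{t-1}-1+\rho_t-\max_{k<t}\rho_k. \tag{3.8}
$$

**Proof of Fact 1:** The first guess is wrong, and this mistake is counted in $K_n$. Thus $R_1=1$, and $R_t\ge1$ for all $t\ge1$ by Remarks 2.2. By (3.8), $R_{t-1}^{(x_t)}\ge0$ for all $t\ge2$. So every mistake is counted. $\square$

**Proof of Fact 2:** We first show that the event $C=\{R_1=\dots=R_n\}$ has positive probability. Note that $R_1\in\{0,1\}$. Suppose that $t\ge2$ and $R_{t-1}\in\{0,1\}$. If $R_{t-1}^{(x_t)}=R_{t-1}$, then $x_t$ is guessed with positive probability, and in that case $R_t=R_{t-1}$. If $R_{t-1}^{(x_t)}<R_{t-1}$, then $x_t$ is not guessed. Its component rises to at most $R_{t-1}$, so again $R_t=R_{t-1}$. Thus $P(C)>0$.

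If $x_1=0$, then $R_n=0$ on $C$, contrary to (3.7). So $x_1\ne0$, and the regret equals one throughout on $C$. If $\rho_t<\rho_{t-1}$ for some $t$, then (3.8) gives $R_{t-1}^{(x_t)}<0$ on $C$. A mistake then occurs at time $t$ and is not counted in $K_n$. This again contradicts (3.7). $\square$

This proves Theorem 3.1.

### 3.4 Maximizing over the Frequencies

Let $g$ be the difference between the largest and the second largest frequency. Then, for $j\ge0$,

$$
S_n(L+j)\ge j+(j-g)^+,\qquad S_n(L+j)=j\ \text{ if }j\le g. \tag{3.9}
$$

**Proof of Corollary 3.2:** By (3.9), the factor with $m=L+j$ in (3.1) is at most $L/(L+j)$. This gives both upper bounds.

Now take $L$ copies of the pair $1,0$, followed by $g\ge1$ ones. This sequence is arranged in rounds and has $L_n=L$. By Theorem 3.1 and (3.9), $P(R_n\ge r)=V_L(r)$ for all $r\le g+1$. Let $g\to\infty$. $\square$

**Proof of Theorem 3.3:** From $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$, we get for $L\ge1$

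$$
\exp\Big(-\frac{r^2}{2L}\Big)\le V_L(r)\le\exp\Big(-\frac{(r-1)^2}{2L}+\frac{r^3}{L^2}\Big). \tag{3.10}
$$

The largest frequency is $n-L$, and all others are at most $n-L-g$. Hence $L\le(d-1)(n-L-g)$, that is, $L\le\theta(n-g)$. Put

$$
a_n=\sqrt{\pi\theta n/2},\qquad g_n=\sqrt{\theta n\log n},\qquad \delta_n=\frac{a_ng_n}{2n}=\theta\sqrt{\frac{\pi\log n}8}.
$$

*Lower bound.* Choose an integer $g\in[g_n,g_n+d]$ such that $d$ divides $n-g$. Repeat the block $1,\dots,d-1,0$ exactly $(n-g)/d$ times, and append $g$ ones. Then $L=\theta(n-g)$, and $P(R_n\ge r)=V_L(r)$ for $r\le g+1$.

By (3.10), $V_L(g+1)=O(n^{-1/2})$. Comparison with a geometric series of ratio $L/(L+g)$ gives

$$
\sum_{r>g+1}V_L(r)\le V_L(g+1)\frac Lg=o(1).
$$

So $ER_n\ge\Lambda(L)-o(1)=a_n-\delta_n+O(1)$ by (1.2).

The same sequences give $P(R_n\ge z\sqrt n)\to e^{-z^2/(2\theta)}$ by (3.10). No sequence does asymptotically worse, because $V_L(r)$ increases with $L$ and $L\le\theta n$. This proves the second assertion.

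*Upper bound.* Fix $\varepsilon\in(0,1)$. If $g\ge(1-\varepsilon)g_n$, then Corollary 3.2 and (1.2) give

$$
ER_n\le a_n\sqrt{1-g/n}+O(1)\le a_n-(1-\varepsilon)\delta_n+O(1).
$$

If $L\le(1-\varepsilon)\theta n$, they give $ER_n\le\sqrt{1-\varepsilon}\,a_n+O(1)$.

In the remaining case, let $h=\lceil\sqrt L\rceil$ and consider the $h$ integers $r$ with $g+h<r\le g+2h$. For these, (3.1) and (3.9) give

$$
P(R_n\ge r)\le V_L(r)\exp\Big(-\sum_{j<r}\frac{(j-g)^+}L\Big)\le e^{-1/2}V_L(r).
$$

Since $g<(1-\varepsilon)g_n$ and $L>(1-\varepsilon)\theta n$, (3.10) gives $V_L(r)\ge n^{-(1-\varepsilon)/2-o(1)}$, uniformly in these $r$ and in the sequence. Therefore

$$
ER_n\le\Lambda(L)-n^{\varepsilon/2-o(1)}\le a_n-\delta_n
$$

for large $n$. As $\varepsilon$ was arbitrary, the first assertion follows. $\square$

### 3.5 The Observing Opponent

**Proof of Theorem 3.4:** For the upper bound we use a variant of Blackwell's squared distance. Let $f(a)=a^+(a^++1)/2$ and $\Xi_n=\sum_lf(R_n^{(l)})$. Condition on the past and on the next outcome, and let $b=b(M_n)$ and $w=w(M_n)$ be as in (3.3).

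A mistake raises $\Xi-K$ by $b$, and a correct guess lowers it by $w$. If $b+w>0$, these events have probabilities $w/(b+w)$ and $b/(b+w)$. So $\Xi_n-K_n$ is a martingale, and

$$
E[R_n(R_n+1)]\le2E\Xi_n=2EK_n\le2EM_n\le2\theta n+2ER_n .
$$

Thus $(ER_n)^2-ER_n\le2\theta n$, which gives the bound.

For the lower bound, the opponent starts with $x_1=1$. Afterwards he presents a category $l\ne1$ with $R^{(l)}=0$ whenever there is one, and otherwise he presents $1$.

A category with $R^{(l)}=0$ is not guessed, so presenting it raises its component to one. Hence, whenever $1$ is presented after the first step, all other components equal one. If $R^{(1)}=j$ at that moment, the guess is right with probability $j/(j+d-1)$. In that case the other components fall to zero and are restored in $d-1$ further steps. Otherwise $R^{(1)}$ rises to $j+1$.

Thus $R_n=R_n^{(1)}$ is nondecreasing. It first reaches $a\ge2$ at time

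$$
T_a=d+\sum_{j=1}^{a-1}(1+d\,\xi_j),
$$

where $\xi_j$ is the number of correct guesses made while $R^{(1)}=j$. The $\xi_j$ are independent and geometric, with mean $j/(d-1)$ and variance $O(j^2)$. By Chebyshev's inequality, $T_a/a^2\to1/(2\theta)$ in probability. So $R_n/\sqrt n\to\sqrt{2\theta}$ in probability, and Fatou's lemma completes the proof. $\square$

## 4 The Result for Several Correct Answers

### 4.1 Statement

With arbitrary sets $B_t$, Definition 2.1 is regret matching for $d$ experts with 0-1 losses. Call a sequence *$s$-sparse* if every $B_t\ne D$ has at most $s$ elements. Every sequence is $(d-1)$-sparse.

**Theorem 4.1.**

1) *Let $1\le s\le d-1$. For every fixed $s$-sparse sequence with $L_n=L$, and every $y\ge0$,*

$$
P\big(R_n>1+\sqrt{2sLy}+sy\big)\le e^{-y},\qquad ER_n\le\sqrt{\pi sL/2}+s+1 .
$$

*The supremum of $ER_n$ over these sequences is asymptotic to $\sqrt{\pi sL/2}$ as $L\to\infty$.*

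2) *Over all fixed sequences of $n$ sets,*

$$
(1-o(1))\sqrt{\frac{\pi\lfloor d^2/4\rfloor\,n}{2d}}\ \le\ \max ER_n\ \le\ (1+o(1))\sqrt{\frac{\pi dn}8}.
$$

*In particular, $\max ER_n\sim\sqrt{\pi dn/8}$ for even $d$.*

3) *Over all observing opponents with set-valued outcomes, $\max ER_n\sim\sqrt{(d-1)n}$.*

### 4.2 Proof

We need a family of bad sequences and one further tail estimate.

**Lemma 4.2.** *Let $1\le s\le d-1$, $L\ge1$ and $n\ge\lceil dL/(d-s)\rceil+L^{2/3}$. There is an $s$-sparse sequence of length $n$ with $L_n=L$ and $ER_n\ge(1-o(1))\sqrt{\pi sL/2}$ as $L\to\infty$.*

**Proof:** Cut the periodic list $0,1,\dots,d-1,0,1,\dots$ into consecutive blocks of length $d-s$. For $t\le n_0=\lceil dL/(d-s)\rceil$, let $D\setminus B_t$ be the $t$-th block. For $t>n_0$, let $B_t=\{d-1\}$. Then $L_{n_0}=L_n=L$, and $S_n(L+j)=j$ for $0\le j\le L^{2/3}$.

The first guess is wrong, so $R_t\ge1$ for all $t\ge1$. Up to time $n_0$ the losses $L_t^{(l)}$ differ by at most one, so all components $R_t^{(l)}$ are nonnegative. Each mistake in this period therefore adds $s$ to $K$, and $K_n\ge sM_{n_0}\ge sL$.

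Now (3.2) gives $sL\,P(R_n=j)\le j\,P(R_n\ge j)$ for $1\le j\le L^{2/3}$. Hence

$$
P(R_n\ge r)\ge\prod_{j=1}^{r-1}\Big(1-\frac j{sL}\Big),\qquad 1\le r\le L^{2/3}.
$$

At $r=\lceil z\sqrt{sL}\rceil$ the product tends to $e^{-z^2/2}$. Integrate over $z>0$ and apply Fatou's lemma. $\square$

**Lemma 4.3.** *Let $0<\varepsilon\le1$ and $\alpha=(1+\varepsilon)d/4$. Define $\lambda_0=\varepsilon^2/d$ and $\lambda_{n+1}=\lambda_n-\alpha\lambda_n^2$. For every fixed sequence of sets and all integers $r\ge1$,*

$$
P(R_n\ge r)\le\exp\Big(\varepsilon-\lambda_n\binom r2\Big).
$$

**Proof:** The $\lambda_n$ are positive, since $\alpha\lambda_0\le\frac12$. Put

$$
\Psi_n(m)=\sum_l\binom{(m-L_n^{(l)})^+}{2},\qquad \eta_n=\frac{d^2}{8\varepsilon}\sum_{t<n}\lambda_t^2 .
$$

By telescoping, $\sum_t\lambda_t^2\le\lambda_0/\alpha$, so $\eta_n\le\varepsilon$. Also $\Psi_n(L_n+r)\ge\binom r2$. It therefore suffices to show that, for all $m$,

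$$
P(M_n\ge m)\le\exp\big(\eta_n-\lambda_n\Psi_n(m)\big). \tag{4.1}
$$

This is clear for $n=0$. For the induction step, take $b=b(m-1)$ and $w=w(m-1)$ from (3.3), and put $\sigma=b+w$ and $\psi=\Psi_{n+1}(m)$. If $\sigma=0$, then $\psi=0$ and there is nothing to prove. Otherwise

$$
P(M_{n+1}\ge m)=\frac b\sigma P(M_n\ge m)+\frac w\sigma P(M_n\ge m-1).
$$

Moreover $\Psi_n(m)=\psi+w$ and $\Psi_n(m-1)=\psi-b$.

Hoeffding's lemma [2, Lemma A.1] states that $Ee^{\lambda Z}\le e^{\lambda^2\sigma^2/8}$ if $Z$ has mean zero and takes values in an interval of length $\sigma$. With (4.1) it gives

$$
P(M_{n+1}\ge m)\le e^{\eta_n-\lambda_n\psi}\Big(\frac b\sigma e^{-\lambda_nw}+\frac w\sigma e^{\lambda_nb}\Big)\le e^{\eta_n-\lambda_n\psi+\lambda_n^2\sigma^2/8}.
$$

For real $a$ we have $a^2\le(1+\varepsilon)a(a-1)+1/\varepsilon$. Apply this to the numbers $a_l=(m-1-L_n^{(l)})^+$, whose sum is $\sigma$. Then

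$$
\frac{\sigma^2}8\le\frac d8\sum_la_l^2\le\alpha\Psi_n(m-1)+\frac{d^2}{8\varepsilon}\le\alpha\psi+\frac{d^2}{8\varepsilon}.
$$

Substituting this bound proves (4.1) at time $n+1$. $\square$

**Proof of Theorem 4.1:**

1) No mistake is possible when $B_t=D$, so $K_n\le sM_n$. Since $S_n(L+j)\ge j$, (3.2) gives

$$
P(R_n=j)\ge\frac{j}{s(L+j)}\,P(R_n\ge j),\qquad j\ge1 .
$$

For real $z\ge0$ it follows that

$$
P(R_n>1+z)\le\exp\Big(-\frac1s\sum_{j=1}^{\lfloor1+z\rfloor}\frac j{L+j}\Big)\le\exp\Big(-\frac1s\int_0^z\frac{u\,du}{L+u}\Big).
$$

Take $z=\sqrt{2sLy}+sy$. If $L=0$, the integral is $sy$. If $L>0$, put $\beta=\sqrt{2sy/L}$. The integral is then

$$
z-L\log(1+\beta+\beta^2/2)\ge z-L\beta=sy.
$$

This proves the tail bound. It says that $R_n$ is stochastically smaller than $1+\sqrt{2sLZ}+sZ$, with $Z$ standard exponential. Since $E\sqrt Z=\sqrt\pi/2$, the bound on $ER_n$ follows. Lemma 4.2 shows that it is asymptotically attained.

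2) For the lower bound, apply Lemma 4.2 with $s=\lfloor d/2\rfloor$ and the largest admissible $L$. Then $sL\sim ns(d-s)/d=n\lfloor d^2/4\rfloor/d$.

For the upper bound, sum the estimate of Lemma 4.3 over $r$. This gives $ER_n\le e^\varepsilon\big(1+\sqrt{\pi/(2\lambda_n)}\big)$. Since $1/\lambda_{n+1}-1/\lambda_n=\alpha/(1-\alpha\lambda_n)$, we have $1/\lambda_n\sim\alpha n$. Let $n\to\infty$ and then $\varepsilon\to0$.

3) The upper bound is the known one [7], and we recall the argument. Apply $((a+u)^+)^2\le(a^+)^2+2a^+u+u^2$ to each component of the regret. The linear terms have total conditional mean zero, as in Section 3.5, and at most $d-1$ components move. So $ER_n^2\le(d-1)n$.

For the lower bound, use the opponent of Section 3.5, but restore all components $l\ne1$ in a single step by presenting $D\setminus\{1\}$. Then $T_a=2+\sum_{j<a}(1+2\xi_j)$, so $T_a/a^2\to1/(d-1)$ in probability. Hence $R_n/\sqrt n\to\sqrt{d-1}$ in probability, and Fatou's lemma applies as before. $\square$

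**Remarks 4.4.**

1) For odd $d$, the two constants in Theorem 4.1, part 2, differ by the factor $\sqrt{1-d^{-2}}$. We have not determined the exact constant in that case.

2) All results concern 0-1 losses and the rule driven by the realized mistakes, as in [8] and [10]. We make no claim about real-valued losses, or about the variant that replaces each mistake by its conditional probability.
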